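\documentclass[11pt]{article}
\usepackage{amssymb,latexsym,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\paragraph*{Proof{\rm.}}}{\hfill$\Box$\bigskip}
\newcommand{\QC}{{\bf Q}_{\bf C}}
\newcommand{\one}{{\bf 1}}

\begin{document}

\title{{\bf Constrained Robustness Analysis by Randomized Algorithms
with Non-Identically Distributed Samples}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the order statistics used by randomized algorithms
for robust control. Chen and Zhou obtained their joint distribution under
constraints and without continuity. We remove the further assumption that the
samples are identically distributed. Every joint interval probability is
enclosed between two bounds, which coincide for a single population. Moreover,
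any system of simultaneous tolerance limits that fails with probability at most
$\delta$ for i.i.d.\ samples fails with probability at most
$\delta+\frac12\delta^2+o(\delta^2)$ for independent samples with the same
average distribution. This is uniform in the sample size and in the number of
limits, and the coefficient $\frac12$ is optimal. In particular, the factor $e$
in Bretagnolle's inequality is reduced to $1+o(1)$. Explicit bounds and sample
sizes are also given.
\end{abstract}

\section{Introduction}

Randomized algorithms replace an intractable worst-case robustness question by
a statistical one. A performance index is evaluated at random parameters, and
its order statistics serve as tolerance limits. Sample sizes for the extreme
observation were given by Khargonekar and Tikku \cite{KT} and by Tempo, Bai and
Dabbene \cite{TD}. Chen and Zhou \cite[Theorem 1]{CZ} found the joint
distribution of any number of order statistics under constraints, together with
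a distribution-free inequality, without assuming continuity. The treatment of
discontinuous populations goes back to Scheff\'e and Tukey \cite{ST}. Exact
laws were later obtained for the solutions of sampled optimization problems,
see Campi and Garatti \cite{CG} and Calafiore \cite{Cal}.

These results concern identically distributed samples. That assumption fails
when the parameter space is stratified, and when data from several operating
regimes are merged. In both cases the samples are independent, and the
distribution of interest is the {\it average} of their distributions. The joint
law of the order statistics is then a sum of permanents \cite{BB}, which
depends on all the unknown individual distributions.

Distribution-free results in this setting are of three kinds. For {\it one}
order statistic, the theorem of Hoeffding \cite{Hoe} shows that the binomial
tail bound remains valid for thresholds at distance at least one from the mean;
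see also Sen \cite{Sen}. For {\it simultaneous} statements, the best general
comparison known to us is that of Bretagnolle \cite{Bre}, see
\cite[Chapter 25]{SW}. It compares expectations of convex functionals, and a
factor $e$ is lost in passing to probabilities. Thus Massart's bound
$2e^{-2N\varepsilon^2}$ for the Kolmogorov band \cite{Mas} becomes
$2e\cdot e^{-2N\varepsilon^2}$. Finally, for the particular linear boundary of
Simes \cite{Sim}, Barber and Samworth \cite{BS} showed that the worst case at
nominal level $\delta$ lies between $\delta+\delta^2/4$ and $\delta+2\delta^2$.

In this paper, we treat all one-sided and two-sided boundaries at once. Let
$\Lambda(\delta)$ be the worst failure probability, for independent samples, of
a system of limits whose failure probability for i.i.d.\ samples from the
average distribution is at most $\delta$. We prove that
\[
\Lambda(\delta)\le\delta+\delta^2\ln^2\delta\quad(\delta\le0.01),
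\qquad
\Lambda(\delta)=\delta+\tfrac12\delta^2+o(\delta^2)\quad(\delta\to0).
\]
So no constant factor is lost, and the second-order loss is determined exactly.
The value of $\Lambda$ at a fixed $\delta$ is not determined here. Both upper
bounds come from an inequality for the joint distribution which reduces to the
result of \cite{CZ} for a single population.

We use two published tools, the Lorentzian polynomials of Br\"and\'en and Huh
\cite{BH} and the capacity inequality of Gurvits \cite{Gur}. That one-sided
boundary probabilities are volumes of polytopes was observed by Stanley and
Pitman \cite{SP}. The idea of bounding a capacity through the gradient of the
polynomial appears in Gurvits and Leake \cite{GL}. What is added here is the
application of capacity to order statistics, and estimates of the capacity that
do not depend on the sample size, in particular Lemma~\ref{grad}.

Section 2 sets up the problem. The joint distribution is studied in Section 3.
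Section 4 is devoted to simultaneous tolerance intervals, and Section 5 to
sample size.

\section{Preliminary and Problem Formulation}

Let $q\in{\bf Q}$ be the parameter vector of a control system, and let
$\QC\subseteq{\bf Q}$ be the measurable set on which given constraints, such as
stability, are met. Let $u(q)$ be a real measurable performance index on $\QC$,
for example a closed-loop $H_\infty$ norm.

\subsection{A Measure of Reliability}

As in \cite{KT,CZ}, volume is measured by a probability distribution $w$ on
${\bf Q}$. Assume that $\rho:=w(\QC)>0$ and put
\[
F_u(z):=\frac{w\{q\in\QC:\ u(q)\le z\}}{w(\QC)} .
\]
An estimate $\hat u$ is an upper tolerance limit of accuracy $1-\varepsilon$ if
$F_u(\hat u)\ge1-\varepsilon$, and a lower one if
$F_u(\hat u^-)\le\varepsilon$. The confidence level of a system of limits is
the probability that all of them have their stated accuracies.

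\subsection{Two Sampling Approaches}

Let $w_1,\dots,w_N$ be distributions on ${\bf Q}$. All draws are independent.

\begin{itemize}
\item {\bf Indirect Approach}
For each $i$, draw from $w_i$ until a point of $\QC$ appears, and let $Y_i$ be
the value of $u$ at that point. Here we require $w_i(\QC)>0$ and
$\frac1N\sum_iw_i(\cdot\,|\,\QC)=w(\cdot\,|\,\QC)$. When the regimes have
prescribed shares among the admissible systems, this identity is the definition
of volume. The constrained sample size is $N_c=N$.

\item {\bf Direct Approach}
For each $i$, draw one point $q^i$ from $w_i$. Let $Y_i=u(q^i)$ if $q^i\in\QC$,
and $Y_i=-\infty$ otherwise. Here we require $\frac1N\sum_iw_i=w$, which holds
for every stratification with proportional allocation. The global sample size
is $N$.
\end{itemize}

The approaches of \cite{CZ} are the case $w_1=\dots=w_N=w$. In general we
obtain independent variables $Y_1,\dots,Y_N$ in $[-\infty,\infty)$ with laws
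$\nu_1,\dots,\nu_N$. Let $\hat u_1\le\dots\le\hat u_N$ be their order
statistics, and let $F$ be the distribution function of $\frac1N\sum_i\nu_i$.
Then $F=F_u$ in the indirect approach and $F=1-\rho+\rho F_u$ in the direct
approach. We write $\hat U_1\le\dots\le\hat U_N$ for the order statistics of
$N$ independent uniform variables on $[0,1]$.

\section{Joint Distribution}

In this section the laws $\nu_i$ are arbitrary. Fix intervals
$J_1,\dots,J_N\subseteq[-\infty,\infty)$ of any type, and define
\[
{\cal E}:=\{\hat u_i\in J_i,\ i=1,\dots,N\},\qquad p:=\Pr({\cal E}).
\]
We compare the sample with samples in which some of the laws are pooled. Let
$R\subseteq\{1,\dots,N\}$ have $m\ge1$ elements, and let $x\in[0,\infty)^R$
satisfy $\sum_ix_i=m$. Denote by $P_R(x)$ the probability of ${\cal E}$ when
every $\nu_i$ with $i\in R$ is replaced by $\frac1m\sum_{j\in R}x_j\nu_j$. Put
\[
a_R:=1-P_R(\one),\qquad
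\Gamma_R:=\inf\Big\{\frac{P_R(x)}{\prod_{i\in R}x_i}:\ x_i>0,\ \sum_ix_i=m\Big\}.
\]
For $R=\{1,\dots,N\}$ we write simply $P$ and $\Gamma$. Thus $P(x)$ is a
probability for i.i.d.\ samples, and $P(\one)$ corresponds to the average law.
At the other extreme, $a_{\{i\}}=1-p$.

We shall use the following facts about Lorentzian polynomials. These form a
class of homogeneous polynomials with nonnegative coefficients, in which we
include the zero polynomial.

\begin{itemize}
\item[(L1)] Let ${\cal M}$ be a set of nonnegative integer vectors with a common
sum. Suppose that whenever $c,c'\in{\cal M}$ and $c_i>c'_i$, there is $j$ with
$c_j<c'_j$ and $c-e_i+e_j\in{\cal M}$. Then
$\sum_{c\in{\cal M}}\prod_s\zeta_s^{c_s}/c_s!$ is Lorentzian
\cite[Theorem 3.10]{BH}.

\item[(L2)] The class is closed under linear substitutions with nonnegative
coefficients and under derivatives in nonnegative directions. It coincides with
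the class of homogeneous strongly log-concave polynomials. In particular, its
members are log-concave on the nonnegative orthant
\cite[Theorem 2.10, Corollary 2.11, Theorem 2.30]{BH}.

\item[(L3)] If $f$ is such a polynomial of degree $m$ in $m$ variables, then the
coefficient of $x_1\cdots x_m$ in $f$ is at least
$\frac{m!}{m^m}\inf_{x>0}f(x)/(x_1\cdots x_m)$ \cite{Gur}.
\end{itemize}

\begin{lemma}\label{lor}
{\rm (a)} If some of the $N$ independent observations have fixed laws and the
others have a common law $\mu$, then $\Pr({\cal E})$ is a log-concave function
of $\mu$.

{\rm (b)} For every nonempty $R$, we have $p\ge\Gamma_R$.
\end{lemma}

\begin{pf}
Cut $[-\infty,\infty)$ into consecutive cells $C_1,\dots,C_k$, some of which may
be single points, so that every $J_i$ is a union of cells. Let $c_s$ be the
number of observations in $C_s$. The event ${\cal E}$ imposes a lower and an
upper bound on each partial sum $c_1+\dots+c_s$. Let ${\cal M}$ be the set of
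count vectors that satisfy these bounds.

To verify the hypothesis of (L1), let $c,c'\in{\cal M}$ with $c_i>c'_i$, and put
$\Delta_s=\sum_{l\le s}(c_l-c'_l)$. Then $\Delta_0=\Delta_k=0$. If $\Delta_i>0$,
let $j>i$ be the first index with $\Delta_j\le0$. Then $c_j<c'_j$, and moving
one unit from $i$ to $j$ lowers only partial sums that exceed those of $c'$. If
$\Delta_i\le0$, then $\Delta_{i-1}<0$. Let $j<i$ be the last index with
$\Delta_{j-1}\ge0$. Again $c_j<c'_j$, and the move raises only partial sums that
are below those of $c'$. In both cases $c-e_i+e_j\in{\cal M}$.

Hence $f(\zeta)=\sum_{c\in{\cal M}}\prod_s\zeta_s^{c_s}/c_s!$ is Lorentzian.
Identify a law with its vector of cell probabilities. The derivative
$\partial_{s_1}\cdots\partial_{s_N}f$ equals $1$ if observations in the cells
$C_{s_1},\dots,C_{s_N}$ realize ${\cal E}$, and $0$ otherwise. So for
independent observations with laws $\mu_1,\dots,\mu_N$, the probability of
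${\cal E}$ is $\partial_{\mu_1}\cdots\partial_{\mu_N}f$. If the first $m$ laws
equal $\mu$, this is $m!\,(\partial_{\mu_{m+1}}\cdots\partial_{\mu_N}f)(\mu)$,
and (a) follows from (L2).

Substituting $\mu=\frac1m\sum_{j\in R}x_j\nu_j$ shows that $P_R$ extends to a
Lorentzian polynomial of degree $m$. Its coefficient of $\prod_{i\in R}x_i$ is
$\frac{m!}{m^m}p$. Now (L3) gives (b).
\end{pf}

To estimate $\Gamma_R$, generate the pooled observations in two stages. First
draw independent uniform labels $Z_1,\dots,Z_m$ in $R$, and then draw an
observation from each $\nu_{Z_l}$. Let $\psi\in[0,1]$ be the conditional
probability, given the labels, that ${\cal E}$ fails. Let $n_i$ be the number of
labels equal to $i$. For $y$ in $H:=\{y\in{\mathbb R}^R:\sum_iy_i=0\}$, or in
its complexification, define
\[
W_y:=\prod_{i\in R}(1+y_i)^{n_i},\qquad A(y):=E[\psi W_y].
\]
Then $A(0)=a_R$, and $A(y)=1-P_R(\one+y)$ when all $y_i\ge-1$. For $\kappa>1$ we
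have $E|W_y|^\kappa=(\frac1m\sum_i|1+y_i|^\kappa)^m$, so H\"older's inequality
gives
\begin{equation}\label{holder}
|A(y)|\le a_R^{1-1/\kappa}
\exp\Big(\frac1\kappa\sum_i\big(|1+y_i|^\kappa-1\big)\Big).
\end{equation}
We write $|y|$ for the Euclidean norm. Gradients are taken in $H$.

\begin{lemma}\label{local}
For $y\in H$ with all $y_i>-1$, put $\Theta(y):=(1-A(y))/\prod_i(1+y_i)$. Then
\[
\Theta(y)\ge(1-A(y))\,\frac{e^{|y|}}{1+|y|}.
\]
If $0<t_0<1$ and $\Theta(y)\ge\Theta(0)$ whenever $|y|=t_0$, then
$\Gamma_R=\min_{|y|\le t_0}\Theta(y)$.
\end{lemma}

\begin{pf}
The function $(s-\ln(1+s))/s^2=\int_0^1r(1+rs)^{-1}dr$ decreases on
$(-1,\infty)$. Therefore
$-\sum_i\ln(1+y_i)=\sum_i(y_i-\ln(1+y_i))\ge|y|-\ln(1+|y|)$, which is the first
claim.

Regard $P_R$ as a homogeneous polynomial. The function
$\theta\mapsto P_R(e^\theta)e^{-\sum_i\theta_i}$ is a nonnegative combination of
exponentials, hence convex. It equals $\Theta(y)$, where
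$\one+y=me^\theta/\sum_ie^{\theta_i}$. If $|y|>t_0$, the segment from $0$ to
$\theta$ contains a point corresponding to the sphere of radius $t_0$. By
convexity, $\Theta(y)\ge\Theta(0)$.
\end{pf}

The next lemma is the key to the optimal constant. It shows that if no law can
be withdrawn from the pool so as to lower the failure probability, then the
gradient of $A$ is essentially no larger than $A$ itself.

\begin{lemma}\label{grad}
Suppose that $m\ge2$, that $a:=a_R>0$, and that $a_{R\setminus\{i\}}\ge a$ for
all $i\in R$. Let $\gamma:=\nabla A(0)$, so that $\gamma_i=E[\psi(n_i-1)]$. Then
\[
|\gamma|\le(1+o(1))\,a\qquad\mbox{as }a\to0,
\]
uniformly in $N$, $R$, the laws and the intervals.
\end{lemma}

\begin{pf}
All estimates below have this uniformity. Put $\Psi:=-\ln(1-A)$. By
Lemma~\ref{lor}(a), $\Psi$ is convex and nonnegative on $\{y\in H:y\ge-\one\}$.

On a complex ball of fixed radius,
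$|1+y_i|^\kappa\le1+\kappa\,{\rm Re}\,y_i+C|y_i|^2$, where $C$ depends on
$\kappa$ and the radius. So the exponential in (\ref{holder}) is bounded there.
Since $\kappa$ is arbitrary, Cauchy's estimates show that
\begin{equation}\label{apriori}
\mbox{on every fixed complex ball, $A$, $\Psi$ and their first two derivatives
have norm at most $a^{1-o(1)}$.}
\end{equation}
Let $M=a^{1-o(1)}$ bound $2|\nabla\Psi|$ and the operator norm of
$\nabla^2\Psi$ on $|y|\le2$. Define
\[
D(y',y):=\Psi(y')-\Psi(y)-\langle\nabla\Psi(y),y'-y\rangle .
\]
We need the usual gradient estimate for smooth convex functions. If
$|y|,|y'|\le\sqrt2$, $y\ge-\one$ and $y'\ge-\frac12\one$, then
\begin{equation}\label{coco}
|\nabla\Psi(y')-\nabla\Psi(y)|^2\le3M\,D(y',y).
\end{equation}
Indeed, the difference $g$ of the two gradients has $|g|\le M$. Hence
$y'-g/(2M)\ge-\one$, and
$0\le D(y'-g/(2M),y)\le D(y',y)-|g|^2/(2M)+|g|^2/(8M)$.

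\medskip\noindent
{\it Step 1: the gradient is nearly constant along the axes.}
Let $d_i:=\frac m{m-1}(e_i-\frac1m\one)$, so that $|d_i|\le\sqrt2$. Put
$\phi_i(s):=\Psi(sd_i)$ and $b_i:=\phi_i'(-1)$. By (\ref{apriori}), $b_i=o(1)$.

Let $f_i(j):=1-E[\psi\,|\,n_i=j]$. Then $e^{-\phi_i(s)}$ is the mean of $f_i$
under the binomial law with parameters $m$ and $(1+s)/m$. At $s=-1$ its value is
$f_i(0)$ and its derivative is $f_i(1)-f_i(0)$. Consequently
\[
e^{-\phi_i(-1)}(1-b_i)=f_i(1)=1-a_{R\setminus\{i\}}\le1-a=e^{-\phi_i(0)}.
\]
By this inequality and convexity, for $0\le h\le1$,
\[
D(0,-hd_i)\le D(0,-d_i)=\phi_i(0)-\phi_i(-1)-b_i\le-\ln(1-b_i)-b_i\le b_i^2 .
\]
Now (\ref{coco}) gives $|\nabla\Psi(-hd_i)-\nabla\Psi(0)|\le\sqrt{3M}\,|b_i|$.
Taking $h=1$ and the inner product with $d_i$, we get
$\phi_i'(0)=(1+o(1))b_i$. Since $\phi_i'(0)=\frac m{m-1}\gamma_i/(1-a)$ and
$\phi_i'$ is monotone, we have $|\phi_i'|\le3|\gamma_i|$ on $[-1,0]$. Using also
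$\nabla A=e^{-\Psi}\nabla\Psi$, we obtain, for $0\le h\le1$,
\begin{equation}\label{axis}
|\nabla\Psi(-hd_i)-\nabla\Psi(0)|+|\nabla A(-hd_i)-\nabla A(0)|
\le a^{1/2-o(1)}|\gamma_i| .
\end{equation}

\medskip\noindent
{\it Step 2: the Hessian at the origin is negligible.}
Let $v\in H$ be a unit vector. Put $\xi:=\sum_iv_in_i$, so that $E\xi^2=1$, and
consider the polynomial
\[
T(h):=\sum_iv_i\,\partial_vA(-hd_i).
\]
Since $\sum_iv_i=0$, (\ref{axis}) and the Cauchy--Schwarz inequality give
$|T|\le a^{1/2-o(1)}|\gamma|\le a^{3/2-o(1)}$ on $[0,1]$.

We claim that $T$ is bounded by an absolute constant for complex $|h|\le3/4$.
With $h'=h/(m-1)$, differentiation at $y=-hd_i$ gives
$\partial_vW_y=\xi\,g(n_i)+v_i\,\tilde g(n_i)$, where
\[
g(n)=(1-h)^n(1+h')^{m-n-1},\qquad
\tilde g(n)=n\,g(n)\Big(\frac{1+h'}{1-h}-1\Big).
\]
Both functions are $O(8^n)$, and $E\,c^{n_i}\le e^{c-1}$ for $c\ge1$. So
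$g(n_i)$ and $\tilde g(n_i)$ have bounded second moments. The $n_i$ are
exchangeable and $\sum_iv_i=0$. Hence, for distinct $j,l\in R$,
\[
E\Big|\sum_iv_ig(n_i)\Big|^2=E|g(n_j)|^2-E\,g(n_j)\overline{g(n_l)}=O(1).
\]
The claim follows from
$T(h)=E[\psi\,(\xi\sum_iv_ig(n_i)+\sum_iv_i^2\tilde g(n_i))]$.

By Cauchy's estimate, $T^{(5)}=O(1)$ on $[0,1/2]$. Taylor's formula and the
equivalence of norms on polynomials of degree four give
\[
|T'(0)|\le C\big(\tau^{-1}\max_{[0,\tau]}|T|+\tau^4\big),\qquad0<\tau\le1/2 .
\]
Take $\tau=a^{0.3}$. Since $T'(0)=-\frac m{m-1}\partial_v^2A(0)$, we conclude
that
\begin{equation}\label{hess}
\partial_v^2A(0)=E\Big[\psi\Big(\xi^2-\sum_iv_i^2n_i\Big)\Big]=o(a)
\end{equation}
uniformly in $v$. We may assume $\gamma\ne0$. For $v=\gamma/|\gamma|$,
\begin{equation}\label{cs}
|\gamma|^2=(E\psi\xi)^2\le a\,E[\psi\xi^2]
=a\Big(a+\sum_iv_i^2\gamma_i+o(a)\Big).
\end{equation}
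In particular $|\gamma|\le2a$ for small $a$.

\medskip\noindent
{\it Step 3: removal of the large coordinates.}
Fix $\eta\in(0,1)$. It suffices to prove $|\gamma|^2\le(1+\eta+o(1))a^2$, and
from now on the estimates may depend on $\eta$. Let
$I:=\{i:\gamma_i>\eta a\}$ and $\ell:=|I|$. Then $\ell\le4/\eta^2$, and $\ell<m$
because $\sum_i\gamma_i=0$. If $\ell=0$, then (\ref{cs}) finishes the proof.
Otherwise put
\[
d:=\frac1\ell\sum_{i\in I}d_i,\qquad\lambda:=\frac m{m-\ell}\le\ell+1,\qquad
\gamma_I:=\sum_{i\in I}\gamma_i,\qquad G:=\lambda\gamma_I>0 .
\]
For $0\le h\le1/2$, convexity and (\ref{axis}) give
$D(-hd,0)\le\frac1\ell\sum_{i\in I}D(-hd_i,0)\le a^{3/2-o(1)}$. By (\ref{coco}),
\[
|\nabla\Psi(-hd)-\nabla\Psi(0)|\le a^{5/4-o(1)},\qquad0\le h\le1/2 .
\]
We extend this estimate by the two-constants theorem. It states that an analytic
function bounded by $M_1$ on $|h|<2r$, where $r\ge1$, and by $M_0\le M_1$ on
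$[0,1/2]$, is bounded by $M_0^cM_1^{1-c}$ on $|h|\le r$, with $c=c(r)>0$. Apply
it to the inner product of $\nabla\Psi(-hd)-\nabla\Psi(0)$ with a unit vector,
taking $r=\ell^2$ and $M_1=a^{1-o(1)}$ from (\ref{apriori}). Since
$|\nabla A-\nabla\Psi|\le a^{2-o(1)}$, we obtain
\begin{equation}\label{line}
|\nabla A(hd)-\gamma|=o(a),\qquad-\ell^2\le h\le\ell^2 .
\end{equation}
The point $y^*:=-\frac{\ell(m-1)}{m-\ell}\,d$ lies on this segment. The vector
$\one+y^*$ equals $0$ on $I$ and $\lambda$ elsewhere. Writing
$n_I=\sum_{i\in I}n_i$, we therefore have
\begin{equation}\label{astar}
a^*:=E[\psi\,|\,n_I=0]=A(y^*)=a-G+o(a).
\end{equation}

\medskip\noindent
{\it Step 4: the Hessian after the removal.}
Let $H'$ be the space of vectors in $H$ that vanish on $I$. For a unit vector
$v\in H'$ and $0\le j\le m$, put
\[
A_j(t):=E[\psi W_{tv}\,|\,n_I=j],\qquad\pi_j:=\Pr\{n_I=j\}.
\]
For real $|t|\le1$, $A_j(t)$ is the failure probability when $j$ labels are
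uniform on $I$ and the other $m-j$ take the value $i\notin I$ with probability
$(1+tv_i)/(m-\ell)$. By Lemma~\ref{lor}(a), $1-A_j$ is log-concave. Thus
$A_j''(0)\ge-2A_j'(0)^2$ if $A_j(0)\le1/2$.

For complex $|t|\le1$, the conditional fourth moment of $|W_{tv}|$ is at most
$(1+C/(m-\ell))^m=O(1)$. By H\"older's inequality and Cauchy's estimates,
$A_j'(0)$ and $A_j''(0)$ are $O(A_j(0)^{3/4})$. Whether or not $A_j(0)\le1/2$,
it follows that
\begin{equation}\label{semi}
A_j''(0)\ge-C\,A_j(0)^{3/2}.
\end{equation}

Next, $A(d/2)=O(a)$ by (\ref{line}), and
$W_{d/2}\ge\frac14(1+\frac1{2\ell^2})^{n_I}$. Hence, for every $j_0$,
\[
\sum_{j>j_0}\pi_jA_j(0)^{3/2}\le\sum_{j>j_0}\pi_jA_j(0)
\le Ca\Big(1+\frac1{2\ell^2}\Big)^{-j_0}.
\]
For $j\le\min(j_0,m)$, the binomial probabilities $\pi_j$ are bounded below by a
positive constant depending only on $j_0$ and $\eta$. For these $j$ we have
$A_j(0)\le a/\pi_j=O(a)$. Letting first $a\to0$ and then $j_0\to\infty$ shows
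that $\sum_j\pi_jA_j(0)^{3/2}=o(a)$. Now
$\sum_j\pi_jA_j''(0)=\partial_v^2A(0)$, so (\ref{hess}) and (\ref{semi}) yield
\begin{equation}\label{hess0}
A_0''(0)\le o(a).
\end{equation}

\medskip\noindent
{\it Step 5: conclusion.}
Let $\gamma'$ be the orthogonal projection of $\gamma$ on $H'$. For $i\notin I$,
\[
\gamma'_i=\gamma_i+\frac{\gamma_I}{m-\ell}\le\eta a+G .
\]
Write $E_0$ for expectation given $n_I=0$. Since $A_0(t)=A(y^*+\lambda tv)$,
(\ref{line}) gives
$E_0[\psi\xi]=A_0'(0)=\lambda\langle\gamma',v\rangle+o(a)$ for all unit
$v\in H'$. The average of $E_0[\psi n_i]$ over $i\notin I$ is $\lambda a^*$.
Therefore
\[
E_0[\psi n_i]=\lambda(a^*+\gamma'_i)+o(a),\qquad i\notin I .
\]
If $\gamma'\ne0$, take $v=\gamma'/|\gamma'|$. By the Cauchy--Schwarz inequality
and (\ref{hess0}),
\[
\big(\lambda|\gamma'|+o(a)\big)^2
\le a^*\Big(A_0''(0)+\sum_iv_i^2E_0[\psi n_i]\Big)
\le\lambda a^*(a^*+G+\eta a)+o(a^2).
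\]
So $|\gamma'|^2\le a^*(a^*+G+\eta a)+o(a^2)$, and this is trivially true if
$\gamma'=0$. Finally, by (\ref{astar}),
\begin{eqnarray*}
|\gamma|^2&=&\sum_{i\in I}\gamma_i^2+\frac{\gamma_I^2}{m-\ell}+|\gamma'|^2
\ \le\ G^2+|\gamma'|^2\\
&\le&(a^*+G)^2+\eta a\,a^*+o(a^2)\ \le\ (1+\eta+o(1))\,a^2 .
\end{eqnarray*}
\end{pf}

We can now state the main result. Let $\Lambda(\delta)$ be the supremum of $1-p$
over all $N$, all laws $\nu_1,\dots,\nu_N$ and all intervals $J_1,\dots,J_N$ for
which $P(\one)\ge1-\delta$.

\begin{theorem}\label{main}
{\rm (i)} Suppose that the distinct laws among $\nu_1,\dots,\nu_N$ occur
$N_1,\dots,N_r$ times. Then
\[
\Gamma\ \le\ \Pr\{\hat u_i\in J_i,\ i=1,\dots,N\}\ \le\ K\,\Gamma,
\qquad K:=\frac{N^N}{N!}\prod_{j=1}^r\frac{N_j!}{N_j^{N_j}} .
\]

{\rm (ii)} For $0<\delta\le0.01$, we have
$\Lambda(\delta)\le\delta+\delta^2\ln^2\delta$.

{\rm (iii)} For $0<\delta\le1/2$, we have $\Lambda(\delta)\ge-\ln(1-\delta)$.
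Moreover,
\[
\Lambda(\delta)=\delta+\tfrac12\delta^2+o(\delta^2)\qquad\mbox{as }\delta\to0 .
\]
\end{theorem}

\begin{pf}
(i) The lower bound is Lemma~\ref{lor}(b). For the upper bound, let $X_j$ be the
sum of the $x_i$ that belong to the $j$th law. Keep only the event that each law
is selected exactly $N_j$ times. By the inequality of the arithmetic and
geometric means,
\[
P(x)\ \ge\ p\,N!\prod_j\frac{(X_j/N)^{N_j}}{N_j!}\ \ge\ \frac pK\prod_ix_i .
\]

(ii) Take $R=\{1,\dots,N\}$. If $a_R=0$, then $\psi=0$ for all labels, and
$p=1$. Otherwise, since the bound increases with $\delta$, we may assume
$a_R=\delta$. Put $L:=\ln(1/\delta)\ge\ln100$. Let $y\in H$ with
$0<t:=|y|\le1/5$, and take $\kappa=(\ln4)/t$. Because $(e^s-1-s)/s^2$ is
increasing,
\[
\sum_i\big((1+y_i)^\kappa-1\big)\le\sum_i\big(e^{\kappa y_i}-1-\kappa y_i\big)
\le e^{\kappa t}-1-\kappa t=3-\ln4 .
\]
Since $L+3-\ln4\le L\ln4$, inequality (\ref{holder}) gives
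\[
A(y)\le\delta\exp\Big(t\,\frac{L+3-\ln4}{\ln4}\Big)\le\delta e^{Lt}
\le\delta^{4/5}<0.026 .
\]
We also have
\[
\delta\,(e^{Lt}-1-Lt)\le25\,t^2e^{-L}\big(e^{L/5}-1-L/5\big)\le0.15\,t^2 .
\]
Indeed, the coefficient of $t^2$ in the middle expression is less than $0.148$
at $L=\ln100$, and its logarithmic derivative is at most $-4/5+2/L<0$.
Furthermore $e^t/(1+t)\ge1+\frac5{12}t^2$. By Lemma~\ref{local},
\[
\Theta(y)\ \ge\ 1-\delta e^{Lt}+0.4\,t^2\ \ge\ 1-\delta-\delta Lt+\tfrac14t^2 .
\]
At $t=1/5$ the right side exceeds $\Theta(0)=1-\delta$, because $\delta L<0.05$.
Its minimum over $t$ is $1-\delta-\delta^2L^2$. Lemmas~\ref{lor}
and~\ref{local} now give $p\ge\Gamma\ge1-\delta-\delta^2L^2$.

(iii) Let $\nu_i$ be uniform on $[\frac{i-1}N,\frac iN]$, and let
${\cal E}=\{\hat u_1\ge\beta/N\}$ with $\beta=N(1-(1-\delta)^{1/N})<1$. Then
$P(\one)=1-\delta$ and $1-p=\beta$. Letting $N\to\infty$ gives
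$\Lambda(\delta)\ge-\ln(1-\delta)\ge\delta+\frac12\delta^2$.

For the upper bound, suppose that $P(\one)\ge1-\delta$. Among all nonempty sets,
choose $R$ for which $a:=a_R$ is smallest. Then $a\le\delta$. If $|R|=1$ or
$a=0$, then $1-p=a$. Otherwise Lemma~\ref{grad} applies, and
$|\nabla\Psi(0)|\le(1+o(1))a$. By (\ref{apriori}) and Lemma~\ref{local}, for
$t=|y|\le\sqrt a$,
\[
\ln\Theta(y)\ \ge\ -\Psi(y)+t-\ln(1+t)\ \ge\
\ln(1-a)-(1+o(1))\,at+\big(\tfrac12-o(1)\big)t^2 .
\]
For small $a$, the right side exceeds $\ln\Theta(0)$ at $t=\sqrt a$. Minimizing
over $t$, we obtain
\[
p\ \ge\ \Gamma_R\ \ge\ (1-a)\exp\big(-(\tfrac12+o(1))a^2\big)
\ \ge\ 1-\delta-\big(\tfrac12+o(1)\big)\delta^2 .
\]
\end{pf}

\begin{remark}
Take $J_{i_s}=\{z:F(z)<t_s\}$ for $s=1,\dots,k$, and leave the other ranks
unrestricted. Then $P(\one)$ is the probability evaluated in
\cite[Theorem 1]{CZ}. Since $\Gamma\le P(\one)$, part (i) gives
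\[
\Pr\{F(\hat u_{i_s})<t_s,\ s=1,\dots,k\}\ \le\ K\,P(\one)\ \le\
K\Pr\{\hat U_{i_s}\le t_s,\ s=1,\dots,k\}.
\]
For a single population, $K=1$ and $\Gamma=P(\one)$, and we are back at the
identity and the inequality of that theorem.

Both bounds in (i) are attained with different laws. In the example used for
(iii), $P(x)=(1-\beta x_1/N)^N$ and $\Gamma=1-\beta=p$. If the $r$ laws are
carried by disjoint intervals and ${\cal E}$ requires $N_j$ observations in the
$j$th of them, then $p=1$ and $\Gamma=1/K$.
\end{remark}

\section{Simultaneous Distribution-Free Tolerance Intervals}

The quantity $\Gamma$ depends on the unknown laws, but $\Lambda$ does not.
Theorem~\ref{main} therefore allows any band computed for uniform order
statistics to be used with either approach of Section 2.

\begin{theorem}\label{band}
Let $0\le s_i\le t_i\le1$, and suppose that
$\Pr\{s_i\le\hat U_i\le t_i,\ i=1,\dots,N\}\ge1-\delta$. Then, for independent
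observations with arbitrary laws,
\[
\Pr\{F(\hat u_i)\ge s_i\ \mbox{and}\ F(\hat u_i^-)\le t_i,\ i=1,\dots,N\}
\ \ge\ 1-\Lambda(\delta).
\]
No lower bound of the form $1-\delta-c\,\delta^2$ with $c<\frac12$ holds for all
bands and all small $\delta$, even for continuous populations.
\end{theorem}

\begin{pf}
The sets $J_i=\{z:F(z)\ge s_i,\ F(z^-)\le t_i\}$ are intervals. For $0<s<1$ let
$F^{-1}(s)=\min\{z\in[-\infty,\infty):F(z)\ge s\}$. The order statistics of an
i.i.d.\ sample from $F$ can be realized as $F^{-1}(\hat U_i)$, and
\[
F(F^{-1}(s)^-)\le s\le F(F^{-1}(s)).
\]
Hence $P(\one)\ge1-\delta$, and the bound follows. The example in the proof of
Theorem~\ref{main}(iii) is a band with $s_1=\beta/N$, which proves the last
assertion.
\end{pf}

Often the whole distribution of the performance index is wanted. Let $\hat F$ be
the empirical distribution function of $Y_1,\dots,Y_N$.

\begin{corollary}\label{dkw}
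Let $\varepsilon>0$ and $\delta=2e^{-2N\varepsilon^2}\le0.01$. For independent
observations with arbitrary laws,
\[
\Pr\Big\{\sup_z|\hat F(z)-F(z)|>\varepsilon\Big\}\ \le\ \Lambda(\delta)\ \le\
2\,(1+\delta\ln^2\delta)\,e^{-2N\varepsilon^2}.
\]
\end{corollary}

\begin{pf}
The complementary event is the band of Theorem~\ref{band} with
$s_i=\max(\frac iN-\varepsilon,0)$ and $t_i=\min(\frac{i-1}N+\varepsilon,1)$.
For uniform order statistics it fails with probability at most $\delta$, by
Massart's inequality \cite{Mas}.
\end{pf}

The leading constant is below $2.43$ throughout this range, compared with
Bretagnolle's $2e>5.43$. It tends to $2$ as $\delta\to0$, and $2$ is already
needed for i.i.d.\ samples.

\begin{remark}
Theorem~\ref{main} also determines the second-order term for the boundary
studied in \cite{BS}. Let the observations lie in $[0,1]$ and satisfy
$F(z)\le z$. For i.i.d.\ samples, the event that $\hat u_i\le i\delta/N$ for
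some $i$ has probability at most $\delta$ \cite{Sim}. For independent samples
its probability is therefore at most $\delta+\frac12\delta^2+o(\delta^2)$. To see
that this is attained, let $Y_1=\delta/N$ with probability $\delta$, let each
other $Y_i=2\delta/N$ with probability $\delta/(N-1)$, and put all remaining
mass at $1$. As $N\to\infty$, the probability tends to
\[
\delta+(1-\delta)\big(1-e^{-\delta}(1+\delta)\big)
=\delta+\tfrac12\delta^2+O(\delta^3).
\]
\end{remark}

\section{Sample Size}

We finally translate these results into computational effort. For
$0<\delta\le0.01$ put
\[
\delta_*:=\delta-\delta^2\ln^2\delta>0 .
\]
The function $\delta^2\ln^2\delta$ increases in this range, so
Theorem~\ref{main}(ii) gives $\Lambda(\delta_*)\le\delta$. It is thus enough to
design the experiment as if the samples were i.i.d., with $\delta_*$ in place of
$\delta$.

\subsection{Constrained Sample Size}

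For estimating all quantiles of $u$ over $\QC$ by the indirect approach,
Corollary~\ref{dkw} gives the following bound, in which $\rho$ does not appear.

\begin{corollary}
If $\displaystyle N_c\ge\frac1{2\varepsilon^2}\ln\frac2{\delta_*}$, then
$\Pr\{\sup_z|\hat F(z)-F_u(z)|\le\varepsilon\}\ge1-\delta$.
\end{corollary}

For $\varepsilon=0.01$ and $\delta=0.001$, this asks for $38249$ samples.
Massart's bound for a single population asks for $38005$, and Bretagnolle's
bound for $43005$.

\subsection{Global Sample Size}

For the direct approach, fix integers $0\le r_1,\dots,r_k<N$ and numbers
$\varepsilon_1,\dots,\varepsilon_k\in(0,1)$. Define
\[
\mu(N):=\Pr\{\hat U_{r_s+1}>\rho\,\varepsilon_s\ \mbox{for some }s\}.
\]

\begin{corollary}
Suppose that $\mu(N)\le\delta_*$ and $\frac1N\sum_iw_i=w$. Then, with
probability at least $1-\delta$, more than $\max_sr_s$ samples fall in $\QC$ and
\[
\frac{w\{q\in\QC:\ u(q)\le\hat u_{N-r_s}\}}{w(\QC)}\ \ge\ 1-\varepsilon_s,
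\qquad s=1,\dots,k .
\]
\end{corollary}

\begin{pf}
By symmetry, $\hat U_{N-r_s}\ge1-\rho\varepsilon_s$ for all $s$ with probability
$1-\mu(N)$. By Theorem~\ref{band}, $F(\hat u_{N-r_s})\ge1-\rho\varepsilon_s$ for
all $s$ with probability at least $1-\delta$. On this event
$\hat u_{N-r_s}>-\infty$, because $F(-\infty)=1-\rho<1-\rho\varepsilon_s$.
Substituting $F=1-\rho+\rho F_u$ gives the assertion.
\end{pf}

\end{document}
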